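# Robust Dynamic Programming under Symmetric Uncertainty and Logarithmically Many Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust $0$–$1$ problems with nonnegative costs whose nominal version is described by a min-plus dynamic program of polynomial size. The shortest path problem is the main example. For fixed $\epsilon>0$, we compute in polynomial time a list of solutions that matches every feasible solution within a factor $1+\epsilon$, in nominal cost and at all protection levels $\Gamma$ of Bertsimas and Sim simultaneously. This gives a polynomial time approximation scheme for every permutation invariant set of nonnegative scaled deviations whose worst case can be evaluated efficiently. For shortest paths under a general monotone symmetric norm, the best previous ratio known to us was $O(\log\log n)$. The main step is a deterministic $(1+\epsilon)$-approximation for $K$ arbitrary cost scenarios that runs in time $(1/\epsilon)^{O(K)}$ times a polynomial of fixed degree. Thus $O(\log n)$ scenarios can be handled in polynomial time. Under the exponential time hypothesis, this dependence on $K$ and $\epsilon$ is optimal up to the constant in the exponent. Unless $P=NP$, the symmetric problem has no fully polynomial scheme.

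## 1 Introduction

Robust discrete optimization has two standard models of cost uncertainty: (a) a list of scenarios, and (b) a budget on the number of coefficients that deviate.

Under the first model, the shortest path problem is $NP$-hard with two scenarios (Kouvelis and Yu [12]). For a fixed number $K$ of scenarios there are fully polynomial approximation schemes (Warburton [20], Papadimitriou and Yannakakis [16], Aissi et al. [1]), but the degree of the polynomial grows with $K$. For unrestricted $K$, Kasperski and Zieliński [11] exclude any constant ratio under a standard complexity assumption, and Li et al. [13] obtain the ratio $O(\log n\log K)$ in quasi-polynomial time.

Bertsimas and Sim [4] introduced the second model for discrete problems. They showed that, for one budget $\Gamma$, the robust counterpart reduces to $n+1$ nominal problems. Their experiments also show the price of this simplicity: the choice of $\Gamma$ matters, and the cost distributions obtained from different budgets need not be comparable. A decision maker may well care about a few large deviations and many moderate ones at once. The natural model for such a decision maker is an arbitrary set of scaled deviations that treats all coordinates alike. We ask whether this symmetry alone suffices for tractability.

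Some particular sets are understood, including axis-parallel ellipsoids (Nikolova [15]) and sets with a fixed number of knapsack constraints (Poss [17]). General symmetric sets correspond to norms (see Bertsimas et al. [3]), and so to the minimum norm problems of Chakrabarty and Swamy [6]. The closest work to ours is by Chen, Li, Rabani and Zhang [8]. They reduce minimum norm problems to problems with logarithmically many budget constraints, and they obtain an $O(\log\log n)$-approximation for shortest paths by approximate dynamic programming. In both models, then, the obstacle is to meet about $\log n$ linear constraints in polynomial time.

We remove this obstacle for problems with nonnegative data that are described by a polynomial size dynamic program, in the sense of Section 2.1. Our contributions are as follows.

(a) We solve the $K$-scenario problem within a factor $1+\epsilon$, deterministically, in time $(1/\epsilon)^{O(K)}$ times a polynomial of fixed degree. The same bound holds when each of the $K$ cost vectors has its own budgeted uncertainty.

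(b) We compute a list of $n^{O(1/\epsilon)}$ solutions that matches every feasible solution at all protection levels simultaneously. This one list contains a $(1+\epsilon)$-optimal solution for every symmetric uncertainty set. In particular, the minimum norm shortest path problem has a polynomial time approximation scheme, given an oracle for the norm.

(c) We prove two lower bounds for shortest paths. The exponent in (a) is optimal up to a constant under the exponential time hypothesis (ETH). The symmetric problem has no fully polynomial scheme unless $P=NP$.

Some access to the structure of the nominal problem is natural here: Buchheim [5] shows that an oracle for the nominal problem does not suffice to solve scenario problems exactly in polynomial time. Our results do not cover general matchings or matroid intersection.

We use several known ideas. Balanced splitting of a dynamic program goes back to Valiant et al. [19]. Solving one part while accounting for the other parts follows the recursive greedy method of Chekuri and Pál [7]. Inverse barrier potentials are familiar from Batson et al. [2]. The reduction from symmetric sets to geometrically spaced budgets follows [6]. What is new is a proof that one fixed family of $(1/\epsilon)^{O(K)}$ barrier functions suffices to prune the recursion at every depth.

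**Structure of the paper.** Section 2 defines the uncertainty models and the nominal problems. Section 3 gives the algorithm for $K$ linear constraints. Section 4 applies it to scenarios, budgets and symmetric sets. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Robust Formulation

The nominal problem is to minimize $c'x$ over a nonempty set $X\subseteq\{0,1\}^n$, where $n\ge2$. All numerical input is nonnegative and rational, and $0<\epsilon\le1/2$.

For a deviation vector $d$ and an integer $\Gamma$ with $0\le\Gamma\le n$, let
$$D_\Gamma(x;d)=\max_{|S|\le\Gamma}\sum_{j\in S}d_jx_j .$$
We write $D_\Gamma(x)$ when $d$ is clear. Bertsimas and Sim [4, proof of Theorem 3] show that for binary $x$,
$$D_\Gamma(x;d)=\min_{\theta\ge0}\Big(\Gamma\theta+\sum_j\max(d_j-\theta,0)\,x_j\Big).\tag{1}$$

**Models of Data Uncertainty:**

(a) **(Scenarios with budgets)** We are given triples $(c_k,d_k,\Gamma_k)$, $k=1,\dots,K$. The robust cost is $\max_kZ_k(x)$, where
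$$Z_k(x)=c_k'x+D_{\Gamma_k}(x;d_k).$$
Taking all $\Gamma_k=0$ gives the model of [12]. Taking $K=1$ gives the cost model of [4].

(b) **(Symmetric sets)** The cost of item $j$ is $c_j+d_jz_j$. The vector $z$ ranges over a nonempty compact set $U\subseteq\mathbb R^n_{\ge0}$ that is invariant under permutations of the coordinates. The robust cost is
$$R_U(x)=c'x+\max_{z\in U}\sum_jd_jz_jx_j .$$
The vectors $c$ and $d$ are arbitrary, and $U$ need not be convex. Every monotone symmetric norm of $(d_1x_1,\dots,d_nx_n)$ arises in this way, with $c=0$ and $U$ the nonnegative part of the dual unit ball.

### 2.1 Dynamic Programs

A *dynamic program* has a finite set of states, a start state, and rules of two kinds:

- A *binary rule* $\sigma\to(\tau,\tau')$ replaces a state by two states.
- An *item rule* $\sigma\to j$ replaces a state by an item $j\in\{0,1,\dots,n\}$. Item $0$ is a dummy of cost zero.

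A *derivation* from $\sigma$ is a finite binary tree labelled by states, with root $\sigma$. A binary rule is applied at each internal node and an item rule at each leaf. The *vector* of a derivation counts its leaves with items $1,\dots,n$.

The program *describes* $X$ with leaf bound $N$ if the following hold.

(i) Every $x\in X$ is the vector of a derivation from the start state with at most $N$ leaves.

(ii) From any derivation from the start state, we can compute in polynomial time some $y\in X$ that is coordinatewise at most its vector.

The nominal problem is then solved by a Bellman recursion that uses only minima and sums (compare Jukna [10]).

For paths from a source to a sink, take one state for each node and one for each arc. Use the rules $u\to(e,v)$ and $e\to\text{item }e$ for each arc $e=(u,v)$, and the rule $\text{sink}\to0$. The start state is the source. Derivations are walks, and deleting cycles gives (ii). The usual recursions for covering by intervals, and for vertex cover in graphs of bounded treewidth, also have this form.

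From now on $X$ is given by such a program. We write $\mathrm{poly}$ for a polynomial of fixed degree in $n$, $N$, the size of the program and the length of the numerical input.

## 3 Algorithm for $K$ Linear Constraints

**Theorem 1** *Let $a_1,\dots,a_K\ge0$ be vectors and $b_1,\dots,b_K\ge0$ be numbers. A deterministic algorithm with running time $(1/\epsilon)^{O(K)}\,\mathrm{poly}$ does one of the following:*

- *it finds $y\in X$ with $a_k'y\le(1+\epsilon)b_k$ for all $k$;*
- *it correctly reports that no $x\in X$ has $a_k'x\le b_k$ for all $k$.*

The obvious approach halves a solution recursively and rounds all $K$ costs at each level. Its errors add up over the levels. It therefore needs a grid with a growing number of points per coordinate, which is too large when $K$ is of order $\log n$.

We instead keep the partial solutions that minimize certain barrier functions. Deep in the recursion, few coordinates change appreciably and few are near their barriers. Only these coordinates need new digits, and the total number of digits stays $O(K\log(1/\epsilon))$.

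### 3.1 Loads and Pieces

If $b_k=0$, delete the item rules of all items with $a_{kj}>0$, and replace the constraint by $0\le1$. We may thus assume that all $b_k>0$.

Let $\eta$ be the power of $1/2$ with $\epsilon/6<\eta\le\epsilon/3$, and let $\delta=\eta/(N(1+\eta))$. Put $a_{k0}=0$, and give item $j$ the *load*
$$\ell_{kj}=\delta\left(\left\lfloor\frac{Na_{kj}}{\eta b_k}\right\rfloor+1\right),\qquad k=1,\dots,K .$$
Every load is a positive multiple of $\delta$, and
$$\frac{a_{kj}}{(1+\eta)b_k}\le\ell_{kj}\le\frac{a_{kj}}{(1+\eta)b_k}+\delta .\tag{2}$$

A *piece* is one of the following:

- a derivation from a state $\sigma$, which has *type* $\sigma$;
- a *context* of type $(\sigma,\tau)$, that is, a derivation from $\sigma$ in which exactly one leaf, labelled $\tau$, is left without an item.

The load $L(P)\in\mathbb R^K$ of a piece is the sum of the loads of its items. Its *weight* is $w(P)=\sum_kL_k(P)$.

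A piece with a single node is *primitive*. It is either one item rule or an empty context of type $(\sigma,\sigma)$. Every other piece contains an item, and so has weight at least $K\delta$.

Pieces can be combined in two ways. We may plug a piece with root $\tau$ into a context of type $(\sigma,\tau)$. We may also join two pieces, at most one of them a context, by a binary rule. An *assembly* is a piece built from at most five pieces by these operations. Its load is the sum of their loads. Replacing a constituent by another piece of the same type gives an assembly of the same type.

**Lemma 1** *Every nonprimitive piece $P$ is an assembly of pieces, each of which is primitive or has weight at most $w(P)/2$.*

**Proof :** Suppose first that $P$ is a derivation. Descend from the root as long as the current node has a child whose subtree has weight more than $w(P)/2$. The context above the last node has weight less than $w(P)/2$. The subtree at that node is either primitive or the join of two derivations of weight at most $w(P)/2$. This uses at most three pieces.

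Now let $P$ be a context. Each internal node on the path from the root to the open leaf has one side derivation, and the weights of these derivations sum to $w(P)$. Take the first node at which their running sum exceeds $w(P)/2$. The context above this node, and the context rooted at its child on the path, both have weight at most $w(P)/2$. The side derivation is primitive, or it splits into at most three pieces by the first case. ■

### 3.2 The Algorithm

For $s\in\mathbb R^K$, define the barrier
$$\Phi(s)=\sum_{k=1}^K\frac1{s_k}\quad\text{if all }s_k>0,\qquad\Phi(s)=\infty\quad\text{otherwise.}$$
We think of $s$ as the remaining slack in the $K$ constraints.

Let $T=\lfloor\log_2(1/\delta)\rfloor+1$, so that $2^{-T}<\delta$. For $t\ge0$, put
$$\gamma_t=2^{-\lfloor t/8\rfloor},\qquad h_t=\gamma_t^4/16,\qquad g_t=h_0+\dots+h_{t-1}.$$
Summing geometric series gives
$$2^{-t}\le\gamma_t^8,\qquad\sum_{t\ge0}\gamma_t=16,\qquad\sum_{t\ge0}\gamma_t^{1/3}<40,\qquad g_t<1.\tag{3}$$

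A number is *dyadic* if its denominator in lowest terms, written $\mathrm{den}(\cdot)$, is a power of two. Let $M=2^{13}/\eta$, and define the *test set*
$$V=\Big\{v\in(0,3)^K:\ v\text{ is dyadic and }\prod_k\mathrm{den}(v_k)\le M^{6K}\Big\}.$$
To count $V$, put $B=6K\log_2M$. There are at most $\binom{B+K}{K}\le2^{B+K}$ choices of denominators, and at most $3^K2^B$ choices of numerators for each. Hence
$$|V|\le6^KM^{12K}=(1/\epsilon)^{O(K)},\tag{4}$$
and $V$ can be enumerated in time $(1/\epsilon)^{O(K)}$.

We write $\mathbf 1$ for the vector of ones.

**Algorithm A**

1. Let $\Lambda_T$ be the set of primitive pieces.

2. For $t=T-1,\dots,0$, form all assemblies of pieces of $\Lambda_{t+1}$ that have weight at most $K$. For each type, each weight and each $v\in V$, choose one such assembly $Q$ of that type and weight, if there is any, that minimizes
$$\Phi\big(v-g_t\mathbf 1-L(Q)\big).$$
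Let $\Lambda_t$ consist of the chosen assemblies and all primitive pieces.

3. If $\Lambda_0$ contains a derivation $Q$ from the start state with $L(Q)<(1+\eta)\mathbf 1$ in every coordinate, return the solution given by property (ii). Otherwise report infeasibility.

### 3.3 Analysis

We first bound the effect of underestimating one slack.

**Lemma 2** *Let $0<\gamma\le1$, $0<r\le2$, $b\ge0$ and $0\le\Delta\le\gamma r^3/16$. Put $p=r+b$ and $p'=p-\Delta$. Then:*

(a) *$r-\Delta\ge r/2$ and $\dfrac1{r-\Delta}\le\dfrac1r+\dfrac\gamma4$.*

(b) *$\dfrac1{p'-b}-\dfrac1{p'}\le\dfrac1{p-b}-\dfrac1p+\gamma b$.*

(c) *$\dfrac1{p-y}-\dfrac1p\le\dfrac1{p'-y}-\dfrac1{p'}$ whenever $0\le y<p'$.*

**Proof :** Since $r\le2$, we have $\Delta\le r/4$. Therefore
$$\frac1{r-\Delta}-\frac1r\le\frac{2\Delta}{r^2}\le\frac{\gamma r}8\le\frac\gamma4,$$
which proves (a).

Next, $1/(p-y)-1/p=\int_0^y(p-z)^{-2}\,dz$. The integrand decreases in $p$, which proves (c). For $0\le z\le b$, the mean value theorem gives
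$$(p'-z)^{-2}-(p-z)^{-2}\le\frac{2\Delta}{(r-\Delta)^3}\le\frac{16\Delta}{r^3}\le\gamma .$$
Integrating over $[0,b]$ proves (b). ■

We measure the complexity of a dyadic vector by
$$H(v)=\sum_k\mathrm{den}(v_k)^{1/6}.$$
By the inequality of arithmetic and geometric means, a dyadic $v\in(0,3)^K$ with $H(v)\le MK$ belongs to $V$.

The next lemma is the main step. It shows that updating the slack at depth $t$ increases $H$ by an amount that is summable in $t$.

**Lemma 3** *Let $v$ be dyadic, and suppose that $s=v-g_t\mathbf 1$ lies in $(0,2]^K$. Let $u,b\ge0$ be vectors with $\sum_ku_k\le K2^{-t}$. Suppose that $r=s-u-b$ satisfies $\Phi(r)\le37K/\eta$. Then there is a dyadic vector $v'$ such that $s'=v'-g_{t+1}\mathbf 1$ satisfies*
$$0\le s_k-u_k-s'_k\le\gamma_tr_k^3/16\qquad\text{for all }k,\tag{7}$$
*and*
$$H(v')\le H(v)+106\,\gamma_t^{1/3}K/\eta .$$

**Proof :** Write $\gamma=\gamma_t$, and note that $0<r_k\le2$. Let $E$ be the set of coordinates with $u_k>h_t$ or $r_k<\gamma$.

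By (3), at most $K2^{-t}/h_t\le16K\gamma^4$ coordinates have $u_k>h_t$. At most $\gamma\Phi(r)$ coordinates have $r_k<\gamma$. Hence
$$|E|\le53\gamma K/\eta .$$

For $k\notin E$, put $v'_k=v_k$. Then $s'_k=s_k-h_t$, and so
$$0\le s_k-u_k-s'_k=h_t-u_k\le\gamma^4/16\le\gamma r_k^3/16 .$$

For $k\in E$, let $q_k$ be the least power of two with $1/q_k\le\gamma r_k^3/16$. Since $\gamma r_k^3/16\le1/2$, we have $q_k\le32/(\gamma r_k^3)$. Obtain $v'_k$ by rounding $s_k-u_k+g_{t+1}$ down to a multiple of $1/q_k$. Then (7) holds for this coordinate as well.

Finally, the Cauchy–Schwarz inequality gives
$$H(v')-H(v)\le\sum_{k\in E}q_k^{1/6}\le2\gamma^{-1/6}\sum_{k\in E}r_k^{-1/2}\le2\gamma^{-1/6}\sqrt{|E|\,\Phi(r)}\le106\,\gamma^{1/3}K/\eta .$$
■

For $0\le t\le T$, define
$$F_t=\frac K\eta+K\sum_{i<t}\Big(16\cdot2^{-i}+\frac{\gamma_i}4\Big),\qquad H_t=\frac K\eta\Big(1+106\sum_{i<t}\gamma_i^{1/3}\Big),\qquad e_t=\sum_{i=t}^{T-1}\gamma_i .$$
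By (3),
$$F_t\le37K/\eta,\qquad H_t\le MK,\qquad e_t\le16 .$$

**Lemma 4** *Let $0\le t\le T$, and let $P$ be a piece with $w(P)\le K2^{-t}$. Let $v$ be dyadic with $H(v)\le H_t$. Suppose that $s=v-g_t\mathbf 1$ lies in $(0,2]^K$ and that $\Phi(s-L(P))\le F_t$. Then $\Lambda_t$ contains a piece $Q$ with the same type and weight as $P$ such that*
$$\Phi(s-L(Q))\le\Phi(s-L(P))+e_t\,w(P).$$

**Proof :** We use downward induction on $t$. If $P$ is primitive, take $Q=P$. This covers $t=T$, since a nonprimitive piece has weight at least $K\delta>K2^{-T}$.

Now let $t<T$ and let $P$ be nonprimitive. Write it as an assembly of $P_1,\dots,P_m$ by Lemma 1. We replace these pieces, in order, by pieces $Q_i\in\Lambda_{t+1}$ of the same types and weights. Let $P^{(i)}$ be the assembly after $i$ replacements, with $P^{(0)}=P$. We will ensure that
$$\Phi(s-L(P^{(i)}))\le\Phi(s-L(P^{(i-1)}))+e_t\,w(P_i).\tag{8}$$

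Suppose that the first $i-1$ replacements have been made. If $P_i$ is primitive, take $Q_i=P_i$. Otherwise $w(P_i)\le K2^{-t-1}$. Put
$$b=L(P_i),\qquad u=L(P^{(i-1)})-b,\qquad p=s-u,\qquad r=p-b .$$
Replacements preserve weight, so $\sum_ku_k\le w(P)\le K2^{-t}$. The earlier instances of (8) give
$$\Phi(r)\le F_t+16K2^{-t}\le F_{t+1}\le37K/\eta .$$

Apply Lemma 3 to obtain $v'$ and $s'$. Then $H(v')\le H_{t+1}$. By (7), Lemma 2 applies in each coordinate with $\gamma=\gamma_t$ and $\Delta=p_k-s'_k$. Part (a) shows that $s'-b$ is positive, so $s'\in(0,2]^K$. It also gives
$$\Phi(s'-b)\le\Phi(r)+\gamma_tK/4\le F_{t+1}.$$
The induction hypothesis therefore applies to $P_i$ and $v'$. It gives $Q_i\in\Lambda_{t+1}$, of the same type and weight as $P_i$, with
$$\Phi(s'-L(Q_i))\le\Phi(s'-b)+e_{t+1}w(P_i)<\infty .$$

We now use Lemma 2(c), this inequality, and Lemma 2(b), in that order:
$$
\begin{aligned}
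\Phi(p-L(Q_i))-\Phi(p)&\le\Phi(s'-L(Q_i))-\Phi(s')\\
&\le\Phi(s'-b)-\Phi(s')+e_{t+1}w(P_i)\\
&\le\Phi(p-b)-\Phi(p)+(\gamma_t+e_{t+1})\,w(P_i).
\end{aligned}
$$
Since $p-L(Q_i)=s-L(P^{(i)})$ and $p-b=s-L(P^{(i-1)})$, this is (8).

Summing (8) over $i$ shows that $P^{(m)}$ satisfies the inequality of the lemma. It is an assembly of pieces of $\Lambda_{t+1}$ with the type and weight of $P$, so Step 2 considers it. Moreover $v=s+g_t\mathbf 1\in(0,3)^K$ and $H(v)\le MK$, so $v\in V$. The assembly that Step 2 chooses for this type, this weight and $v$ is at least as good as $P^{(m)}$. ■

**Proof of Theorem 1 :** Suppose that $x\in X$ satisfies all $K$ constraints. Let $P$ be a derivation of $x$ with at most $N$ leaves. By (2),
$$L_k(P)\le\frac1{1+\eta}+N\delta=1\qquad\text{for all }k .$$
Take $t=0$ and $v=s=(1+\eta)\mathbf 1$. Then $w(P)\le K$, $H(v)\le K/\eta=H_0$ and $\Phi(s-L(P))\le K/\eta=F_0$. By Lemma 4, $\Lambda_0$ contains a derivation $Q$ from the start state with $\Phi(s-L(Q))<\infty$. Thus $L(Q)<(1+\eta)\mathbf 1$, and Step 3 returns a solution.

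Conversely, let $y$ be any solution returned from a derivation $Q$. By property (ii) and (2),
$$a_k'y\le(1+\eta)b_kL_k(Q)\le(1+\eta)^2b_k\le(1+\epsilon)b_k .$$

It remains to bound the running time. There are polynomially many types and at most $K/\delta+1$ weights, where $1/\delta=O(N/\epsilon)$. By (4), each list has size $(1/\epsilon)^{O(K)}\,\mathrm{poly}$. An assembly is specified by at most five list entries, at most four rules, and one of a constant number of shapes. Every stored piece has at most $1/\delta$ items. All rational numbers used have length polynomial in $K$, $\log(1/\epsilon)$ and the input size. There are $O(\log(N/\epsilon))$ rounds, and the bound follows. ■

**Remark :** The analysis allows the barrier to increase by $16K$, which is not small. This is harmless, because any finite barrier value certifies all $K$ relaxed constraints. The bound on the barrier is needed only to limit the number of digits in the test vectors.

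## 4 Robust Approximation Schemes

### 4.1 Scenarios and Budgets

**Theorem 2** *Let $X$ be described by a dynamic program, and let $Z_1,\dots,Z_K$ be as in Model (a). Each of the following tasks can be performed deterministically in time $(1/\epsilon)^{O(K)}\,\mathrm{poly}$.*

(a) *Given $b_1,\dots,b_K\ge0$, find $y\in X$ with $Z_k(y)\le(1+\epsilon)b_k$ for all $k$, or correctly report that no $x\in X$ has $Z_k(x)\le b_k$ for all $k$.*

(b) *Find $y\in X$ with $\max_kZ_k(y)\le(1+\epsilon)\min_{x\in X}\max_kZ_k(x)$.*

**Proof :** Let $\eta=\epsilon/3$.

(a) Constraints with $\Gamma_k=0$ are already linear, and we keep them. For every other $k$, try all values
$$\theta_k=i\eta b_k/\Gamma_k,\qquad i=0,\dots,\lfloor1/\eta\rfloor+1 .$$
For each of the $(1/\epsilon)^{O(K)}$ combinations, apply Theorem 1 with accuracy $\eta$ to the constraints
$$\sum_j\big(c_{kj}+\max(d_{kj}-\theta_k,0)\big)x_j\le(1+\eta)b_k-\Gamma_k\theta_k .\tag{9}$$
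The right-hand sides are nonnegative. By (1), any returned solution has $Z_k(y)\le(1+\eta)^2b_k\le(1+\epsilon)b_k$.

Suppose that $Z_k(x)\le b_k$ for all $k$. A minimizer $\theta$ in (1) then has $\Gamma_k\theta\le b_k$. Round it up to the nearest value tried. This increases $\Gamma_k\theta$ by at most $\eta b_k$, and it does not increase the sum in (1). So $x$ satisfies (9) for one of the combinations, and a solution is returned.

(b) Set $d_k=0$ whenever $\Gamma_k=0$. Let $x^*$ be optimal, with value $Z^*$. Let $\mu$ be the largest of the numbers $c_{kj}x^*_j$ and $d_{kj}x^*_j$. Then $\mu$ is zero or an input coefficient, and $\mu\le Z^*\le2n\mu$.

Try every possible $\mu$ and every common target $b=\mu(1+\eta)^i$ with $0\le i\le\lceil\log_{1+\eta}2n\rceil$. One target lies between $Z^*$ and $(1+\eta)Z^*$. Apply part (a) with accuracy $\eta$ to each target, and keep the best solution. ■

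**Remarks:**

(a) For fixed $\epsilon$, the running time is polynomial when $K=O(\log n)$.

(b) Part (a) also treats uncertainty in the constraints, as in [4, Section 2]. It applies to $K$ nonnegative side constraints with integer protection levels, and it exceeds each right-hand side by a factor of at most $1+\epsilon$.

(c) Part (b) covers min-max regret shortest paths with $K$ scenarios. In each scenario, replace the arc costs by their reduced costs with respect to the distances from the source. These are nonnegative, and their sum along a path is its regret.

### 4.2 All Protection Levels at Once

**Theorem 3** *Let $X$ be described by a dynamic program, and let $c,d\ge0$. In time $n^{O(\epsilon^{-1}\log(1/\epsilon))}\,\mathrm{poly}$, we can compute a list $Y\subseteq X$ of $n^{O(1/\epsilon)}$ solutions with the following property. For every $x\in X$ there is a single $y\in Y$ such that*
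$$c'y\le(1+\epsilon)\,c'x\qquad\text{and}\qquad D_\Gamma(y)\le(1+\epsilon)D_\Gamma(x)\quad\text{for all }\Gamma=1,\dots,n.\tag{10}$$

**Proof :** Let $\eta=\epsilon/7$. Define $\Gamma_1=1$ and $\Gamma_{i+1}=\lceil(1+\eta)\Gamma_i\rceil$, and let $\Gamma_m$ be the last term that is at most $n$. Put $I=\lceil\log_{1+\eta}n\rceil$. Both $m$ and $I$ are $O(\epsilon^{-1}\log n)$.

We enumerate

- a number $\mu\in\{0,c_1,\dots,c_n\}$ and a number $\nu\in\{0,d_1,\dots,d_n\}$;
- an integer $f_0\in\{0,\dots,I\}$;
- a nondecreasing sequence of integers $0\le f_1\le\dots\le f_m\le I$.

There are at most $(n+1)^2(I+1)2^{m+I}=n^{O(1/\epsilon)}$ choices. For each choice, apply Theorem 2(a) with accuracy $\eta$ to the $m+1$ constraints
$$c'x\le\mu(1+\eta)^{f_0},\qquad D_{\Gamma_i}(x)\le\nu(1+\eta)^{f_i},\quad i=1,\dots,m .$$
Let $Y$ consist of all solutions returned. Each call takes time $(1/\epsilon)^{O(m)}\,\mathrm{poly}$, which gives the stated running time.

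Fix $x\in X$, and take $\mu=\max_jc_jx_j$ and $\nu=\max_jd_jx_j$. Then $c'x\in[\mu,n\mu]$, and the numbers $D_{\Gamma_i}(x)$ form a nondecreasing sequence in $[\nu,n\nu]$. So for one of our choices, every right-hand side lies between the value at $x$ and $1+\eta$ times that value. The corresponding solution $y$ satisfies
$$c'y\le(1+\eta)^2c'x,\qquad D_{\Gamma_i}(y)\le(1+\eta)^2D_{\Gamma_i}(x),\quad i=1,\dots,m .$$

Given $\Gamma$, take the largest $i$ with $\Gamma_i\le\Gamma$. Then $\Gamma<(1+\eta)\Gamma_i$. The average of the $\Gamma$ largest entries of a vector does not increase with $\Gamma$. Hence
$$D_\Gamma(y)\le\frac{\Gamma}{\Gamma_i}D_{\Gamma_i}(y)\le(1+\eta)^3D_{\Gamma_i}(x)\le(1+\epsilon)D_\Gamma(x).$$
■

**Theorem 4** *For every set $U$ in Model (b), the list $Y$ of Theorem 3 satisfies*
$$\min_{y\in Y}R_U(y)\le(1+\epsilon)\min_{x\in X}R_U(x).$$
*In particular, suppose that $X$ is described by a dynamic program of polynomial size and that $R_U$ can be evaluated in polynomial time. Then the robust problem has a polynomial time approximation scheme.*

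**Proof :** For $z\in U$, let $z_{(1)}\ge\dots\ge z_{(n)}$ be its sorted coordinates, and put $z_{(n+1)}=0$. Since $U$ is invariant under permutations, the rearrangement inequality and summation by parts give
$$R_U(x)=c'x+\max_{z\in U}\sum_{\Gamma=1}^n\big(z_{(\Gamma)}-z_{(\Gamma+1)}\big)D_\Gamma(x).$$
All the coefficients are nonnegative. Therefore (10) implies $R_U(y)\le(1+\epsilon)R_U(x)$. We evaluate $R_U$ on $Y$ and return the best solution. ■

**Remarks:**

(a) The list does not depend on $U$. It can be computed before the decision maker has chosen an uncertainty set.

(b) The list also serves a stochastic model. Let the cost of $x$ be $C(x)=c'x+\sum_jd_j\xi_jx_j$, where $\xi_1,\dots,\xi_n$ are bounded, nonnegative and exchangeable. This includes the simulations of [4, Section 6], where each cost deviates independently with a common probability. For convex nondecreasing $\psi$, the expectation $\mathbb E\,\psi(C(x))$ is a symmetric, convex and nondecreasing function of the numbers $d_jx_j$. Such functions preserve weak majorization [14, Chapter 3]. So (10) gives
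$$\mathbb E\,\psi(C(y))\le\mathbb E\,\psi\big((1+\epsilon)C(x)\big)$$
for all such $\psi$ at once.

## 5 Lower Bounds

Both reductions start from one-in-three satisfiability. We are given $m$ clauses of three literals each, and we ask for an assignment that makes exactly one literal true in every clause. This problem is $NP$-complete (Schaefer [18]). The reduction from 3-SAT has linear size. By the sparsification lemma of Impagliazzo et al. [9], ETH therefore implies that, for some $\lambda>0$, the problem cannot be solved in time $O(2^{\lambda m})$.

**Theorem 5** *Assume ETH. There is a constant $\kappa>0$ such that the following holds for every fixed $\epsilon\in(0,1/4]$. No algorithm approximates the $K$-scenario shortest path problem within a factor $1+\epsilon$ in time $(1/\epsilon)^{\kappa K}\,\mathrm{poly}$.*

**Proof :** Let $g=\lfloor\log_4(1/\epsilon)\rfloor\ge1$ and $G=(4^g-1)/3$. Divide the clauses into $\lceil m/g\rceil$ blocks of size $g$, repeating clauses to fill the last block. For an assignment and a block, put
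$$A=\sum_{i=0}^{g-1}4^i\cdot(\text{number of true literals in clause }i\text{ of the block}).$$
The same sum for false literals equals $3G-A$. By uniqueness of base-four expansions, $A=G$ exactly when every clause of the block has one true literal.

Take a chain with two parallel arcs for each variable, so that paths correspond to assignments. Both $2A$ and $3G-A$ are sums of nonnegative arc costs. Use them as two scenarios for the block, so that $K=2\lceil m/g\rceil$.

If the instance is satisfiable, the min-max value is $2G$. Otherwise it is at least $2G+1$. Since $2G\epsilon<1$, a $(1+\epsilon)$-approximation distinguishes the two cases. Finally, $1/\epsilon\le16^g$ gives
$$(1/\epsilon)^{\kappa K}\le2^{8\kappa(m+g)}.$$
Any $\kappa<\lambda/8$ thus contradicts ETH. ■

**Remark :** Take $g=1$ and pad the graph with arcs of cost zero. This shows that, under ETH, there is no polynomial time approximation scheme for $K=(\log n)^{1+\alpha}$ scenarios, for any fixed $\alpha>0$.

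**Theorem 6** *Unless $P=NP$, the shortest path problem under Model (b) has no fully polynomial approximation scheme. This holds even if $U$ consists of the coordinate permutations of $n$ given vectors.*

**Proof :** Build a chain with two parallel routes for each variable, one for each truth value. Each route has one arc for every occurrence of the variable. The arc for an occurrence in clause $i$ has deviation $i$ if the truth value makes that literal true, and deviation $0$ otherwise. Add one compulsory arc of deviation $m+1$. Every path then has $3m+1$ arcs. Give each arc the nominal cost $c_j=(m+1)^2-d_j^2$.

For a path $x$, let $a\in\mathbb R^n$ be the nonincreasing rearrangement of $(d_jx_j)_j$. Let
$$\bar a=(m+1,m,\dots,1,0,\dots,0),\qquad S_\Gamma=\bar a_1+\dots+\bar a_\Gamma .$$
The assignment given by $x$ is satisfying exactly when $a=\bar a$. Put $C=(3m+1)(m+1)^2-\|\bar a\|_2^2$, so that
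$$c'x=C+\|\bar a\|_2^2-\|a\|_2^2 .$$
Let $W=(C+1)S_n$. For $\Gamma=1,\dots,n$, include in $U$ all vectors with $\Gamma$ entries equal to $W/S_\Gamma$ and the other entries zero. Then
$$R_U(x)=c'x+W\max_\Gamma\frac{D_\Gamma(x)}{S_\Gamma}.$$

If $a=\bar a$, this equals $C+W$. We claim that otherwise it is at least $C+W+1$.

Suppose first that $D_\Gamma(x)>S_\Gamma$ for some $\Gamma$. By integrality,
$$R_U(x)\ge W+W/S_n=C+W+1 .$$

Suppose instead that $D_\Gamma(x)\le S_\Gamma$ for all $\Gamma$. The maximum ratio is then $1$, because of the compulsory arc. With $a_{n+1}=0$, summation by parts gives
$$\|\bar a\|_2^2-\|a\|_2^2=\|\bar a-a\|_2^2+2\sum_{\Gamma=1}^n(a_\Gamma-a_{\Gamma+1})\big(S_\Gamma-D_\Gamma(x)\big)\ge1 .$$
This proves the claim.

The number $C+W$ is polynomial in $m$. A fully polynomial scheme with $\epsilon=1/(2(C+W))$ would therefore decide the instance in polynomial time. ■

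## 6 Conclusions

For problems with nonnegative costs that are described by a polynomial size dynamic program, the particular shape of the budgeted set is not needed for near-optimal robust solutions. Symmetry of the scaled deviations is enough, and one list of solutions serves all symmetric sets. For fixed accuracy, logarithmically many unrelated scenarios can also be handled in polynomial time.

Our results concern complexity. The constants in the exponents are large, and we have not tested the algorithms computationally. Two questions remain open. The first is whether Theorem 4 holds for perfect matchings and matroid intersection, where the parts of a solution cannot be replaced independently. The second is whether the exponent of $n$ in Theorem 4 can be made independent of $\epsilon$.
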